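# On the Reliability of Optimal Support Recovery in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum likelihood (ML) is the usual benchmark for recovering the support of a sparse vector, even when a fraction α of errors is tolerated. Reeves and Gastpar asked whether an estimator designed for the tolerated fraction can be significantly more reliable. This paper answers the question in high dimensions and at finite SNR, for constant-amplitude signals and Gaussian matrices. The error exponent of ML is found exactly, together with an explicit necessary and sufficient condition for it to be optimal (for α ≠ 1/2). If α < 1/2 and α·SNR > 18, the optimal exponent at distortion α is shown to equal the ML exponent at distortion 2α, at every sampling rate. When samples are abundant, the optimal exponent is determined at every SNR, and one estimator attains it for all α < 1/2.**

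## I. Introduction

In support recovery, one observes $\mathbf Y=A\mathbf x+\mathbf W$ for a known $m\times n$ matrix $A$ and seeks the positions of the $k$ non-zero entries of $\mathbf x$. At finite SNR some errors are usually unavoidable. The natural goal is then to minimize the probability that the fraction of errors exceeds a target $\alpha$.

ML minimizes this probability when $\alpha=0$. Reeves and Gastpar [1] observed that the optimal rule depends on $\alpha$, and gave a $3\times4$ example in which this dependence affects the error probability as the SNR tends to infinity. They asked whether designing for the target can bring significantly more reliable recovery, and whether one estimator can serve all targets.

This paper studies both questions in high dimensions at fixed SNR, where reliability is measured by an error exponent. We identify when ML is exponentially suboptimal. Over a large range of parameters we also find the optimal exponent and an estimator that attains it without knowing $\alpha$.

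## II. Results

For $t\subset\{1,\dots,n\}$ let $\mathbf x_t=\sqrt{P/k}\,\mathbf 1_t$, where $P>0$ is the SNR. A *support* is a set of size $k$. The true support $S$ is uniformly distributed, and
$$\mathbf Y=A\mathbf x_S+\mathbf W,$$
where $A$ and $\mathbf W$ have independent $\mathcal N(0,1)$ entries. An estimate is a support computed from $(A,\mathbf Y)$. As in [1], the distortion is the metric $d(s,s')=1-|s\cap s'|/k$.

We fix $P$ and let
$$k\to\infty,\qquad n/k\to\infty,\qquad \frac km\log\frac nk\to R\in[0,\infty).$$
Thus a small rate $R$ corresponds to many samples. The *exponent* of an estimator $\hat s$ at $\alpha\in(0,1)$ is the limit of $-\frac1m\log\Pr\{d(\hat s,S)>\alpha\}$, where the probability is over $(S,A,\mathbf W)$. Statements about an exponent refer to both the upper and the lower limit.

We write $E_{\rm ML}(\alpha)$ for the exponent of $\arg\min_s\|\mathbf Y-A\mathbf x_s\|$, and $E_{\rm OPT}(\alpha)$ for that of the estimator with the smallest error probability. Define
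$$G(\beta)=\max_{0\le\rho\le1}\Big[\frac\rho2\log\Big(1+\frac{\beta P}{1+\rho}\Big)-\rho\beta R\Big],\qquad F(\beta)=\min\{G(\beta),G(1)\},$$
and the critical rate
$$R_c(\beta)=\frac1{2\beta}\log\Big(1+\frac{\beta P}2\Big)-\frac{P}{8+4\beta P}.$$

**Theorem 1** (Optimality of ML)**.** *For all $P$, $R$ and $\alpha\in(0,1)$,*
$$E_{\rm ML}(\alpha)=F(\alpha).$$
*Moreover, $E_{\rm OPT}(\alpha)>E_{\rm ML}(\alpha)$ if*

*(i) $R<R_c(\alpha)$ and $G(\alpha)<G(1)$, or*

*(ii) $\alpha>1/2$ and $R<R_c(1)$.*

*If $\alpha\ne1/2$ and neither condition holds, then $E_{\rm OPT}(\alpha)=E_{\rm ML}(\alpha)$.*

The next two theorems give the size of the gain.

**Theorem 2** (High SNR)**.** *If $\alpha<1/2$ and $\alpha P>18$, then for every $R$,*
$$E_{\rm OPT}(\alpha)=F(2\alpha)=E_{\rm ML}(2\alpha).$$
*A single estimator attains this exponent for all $\alpha$ with $30/P<\alpha<1/2$.*

**Theorem 3** (Low rate)**.** *Let $U(\alpha)=\min\{\alpha P/4,\,F(2\alpha)\}$.*

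*(a) If $R=0$, then for all $P$ and all $\alpha<1/2$,*
$$E_{\rm OPT}(\alpha)=U(\alpha)=\min\Big\{\frac{\alpha P}4,\ \frac12\log(1+\alpha P)\Big\},$$
*and a single estimator attains this exponent for all $\alpha<1/2$.*

*(b) For each $\delta\in(0,1)$ there is $\lambda_0>0$, depending only on $\delta$, such that $R\le\lambda_0P$ implies*
$$(1-\delta)U(\alpha)\le E_{\rm OPT}(\alpha)\le U(\alpha)\qquad\text{for all }\alpha<1/2.$$

All of these exponents vanish when $R\ge\frac12\log(1+P)$. Hence, once $P$ is large, part (b) covers every rate and every $\alpha<1/2$, however small.

## III. Discussion

Much of the information-theoretic work on support recovery concerns the number of samples needed for a vanishing error probability [2]–[6]. In the present model the threshold is $R=\frac12\log(1+P)$, and ML attains it [4], [5], [7]. Results of this type do not distinguish ML from the optimal rule.

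Exponential error bounds are also known. Barron and Joseph [7] bounded the probability that least squares makes more than a given fraction of errors; see also [8]. Gallager's method [11] was applied to sparse recovery in [9] and to unsourced random access in [10]. The inequality $E_{\rm ML}\ge F$ is a bound of this kind, and we claim no novelty for it. Its tightness above the critical rate parallels classical results in channel coding [11], [12].

These analyses use ML, which is optimal for exact recovery. To our knowledge, it was not known that its exponent for approximate recovery can be improved, and the optimal exponent had not been found in any case where the two differ.

The improvement is substantial. At $R=0$ we have $E_{\rm ML}=\frac12\log(1+\alpha P/2)$. For $\alpha<1/2$, ML therefore loses a factor of two in SNR whenever $\alpha P\ge2.52$, and near $\alpha P=2.5$ the optimal exponent is larger by 54%. In the other direction, $R_c(\beta)<P/8$ for all $\beta$, so ML has the optimal exponent whenever $R\ge P/8$.

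The proofs explain the gain. Below the critical rate, ML typically fails because two supports explain the data equally well while the supports between them do not. An estimate that takes half of each fits the data poorly, but it is close to both candidates. The term $\alpha P/4$ comes from a different event, in which $2\alpha k$ columns are equally ambiguous and no compromise helps.

Several tools come from elsewhere. The geometric mean (1) is the multivariate Chernoff quantity of hypothesis exclusion [13]. Building an estimator from tests follows Le Cam and Birgé [14]. The overlap calculation in Lemma 3 is related to the conditional second moment method of [5]. Lemma 7 combines online gradient descent [15] with partition refinement in the spirit of [16].

The results have the following limits.

- When ML is suboptimal, we do not determine the exact optimal exponent for $\alpha\ge1/2$, or for $R>0$ and $\alpha P\le18$.
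- Probabilities are averaged over $A$. At low rates, a well-chosen fixed matrix may do better.
- The estimators use exhaustive search.
- We use constant amplitudes in place of the Gaussian prior of [1]. Under that prior the signal energy falls below any fixed level with probability $e^{-O(k)}$, so every exponent on the scale $m$ is zero.

## IV. Proofs

Let $p_s$ be the density of $(A,\mathbf Y)$ given $S=s$. Note that $k=o(m)$ and $\|\mathbf x_s-\mathbf x_{s'}\|^2=2Pd(s,s')$. We use four elementary facts.

*Counting.* For $l=O(k)$, we have $\binom nl\le e^k(n/k)^l=e^{m(l/k)R+o(m)}$.

*Concentration.* Consider a sum of $m$ i.i.d. quadratic polynomials, with bounded coefficients, in a bounded number of standard Gaussian variables. By Bernstein's inequality, it is within $\epsilon m$ of its mean except with exponentially small probability. The same then holds for $e^{O(k)}$ such sums simultaneously.

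*Intermediate supports.* If $0\le r\le d(s_1,s_2)$, exchanging elements one at a time gives a support within $r$ of $s_1$ and within $d(s_1,s_2)-r+1/k$ of $s_2$.

*Geometric means.* Given supports $s_1,\dots,s_N$, possibly repeated, let $\bar{\mathbf x}$ and $\Sigma$ be the mean and covariance of $\mathbf x_{s_j}$ for uniform $j$. Completing the square gives
$$\prod_jp_{s_j}^{1/N}=e^{-m\Phi}q,\qquad \Phi=\tfrac12\log\det(\mathrm{Id}+\Sigma).\tag{1}$$
Here $q$ is the density under which the rows of $A$ are i.i.d. $\mathcal N(0,(\mathrm{Id}+\Sigma)^{-1})$ and $\mathbf Y=A\bar{\mathbf x}+\mathbf W$. For a pair at distance $\beta$, we have $\Phi=\frac12\log(1+\beta P/2)$.

### A. Proof of Theorem 1

Put $\theta=1/(1+\rho)$ and $u=\theta\beta P$, and define
$$E_0=\frac\rho2\log(1+u),\qquad I=\frac{\partial E_0}{\partial\rho}=\frac12\log(1+u)-\frac{(1-\theta)u}{2(1+u)}.$$
The function $I$ is strictly decreasing in $\rho$ and equals $\beta R_c(\beta)$ at $\rho=1$. Hence the maximizing $\rho$ in $G(\beta)$ is unique. It equals $1$ if $R\le R_c(\beta)$. If $R\ge R_c(\beta)$, it satisfies $I\le\beta R$ and $\rho I=\rho\beta R$. Since $\beta R_c(\beta)$ is strictly concave and vanishes at zero, $R_c$ is strictly decreasing.

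**Lemma 1.** *If $G(1)>0$, then on $[0,1]$ the function $G$ is strictly increasing and then, possibly, strictly decreasing. In all cases $F(\alpha)=\min_{\alpha\le\beta\le1}G(\beta)$.*

*Proof:* The case $R=0$ is clear. Otherwise $G$ is positive exactly on the bounded interval where $\beta R<\frac12\log(1+\beta P)$, and it vanishes at both ends. On this interval $\rho>0$ and
$$G'(\beta)=\rho\Big(\frac{\theta P}{2(1+u)}-R\Big).\tag{2}$$
At a zero of $G'$ we have $\theta=2R(1+u)/P$ and $\beta R=u/(2+2u)$. Optimality of $\rho$ then reads
$$\theta=\max\Big\{\frac12,\ 2-\frac{(1+u)\log(1+u)}u\Big\}.$$
The first expression for $\theta$ is strictly increasing in $u$ and the second is nonincreasing. So $G'$ has at most one zero on the interval. Both claims follow, since $G\ge0$. ■

For the next two lemmas, fix a set $C$ of size $(1-\beta)k$ and put $\mathbf Y'=\mathbf Y-A\mathbf x_C$. For $t$ of size $\beta k$ disjoint from $C$, let $\ell_t$ be the standard Gaussian density at $\mathbf Y'-A\mathbf x_t$. Let $g(\mathbf Y')$ be the average of $\ell_t^\theta$ over independent standard Gaussian columns $A_t$. A Gaussian integral shows that $e^{mE_0}g^{1+\rho}$ is the $\mathcal N(0,(1+u)\mathrm{Id})$ density.

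**Lemma 2.** *Uniformly in $\beta$,*
$$\Pr\{p_s\ge p_S\text{ for some }s\text{ with }d(s,S)=\beta\}\le e^{-mG(\beta)+o(m)}.$$

*Proof:* There are at most $2^k$ choices of $C=s\cap S$. For each, there are at most $M=e^{m\beta R+o(m)}$ competitors. Given $(A_S,\mathbf Y)$, each competitor succeeds with probability at most $g/\ell_{S\setminus C}^\theta$, by Markov's inequality. Using $\min(1,z)\le z^\rho$, the probability for this $C$ is at most
$$M^\rho\,\mathbb E\big[(g/\ell_{S\setminus C}^\theta)^\rho\big]=M^\rho\int g^{1+\rho}=M^\rho e^{-mE_0}.\qquad■$$

Thus $E_{\rm ML}\ge F$. For the converse bounds we plant several supports at once.

**Lemma 3.** *Fix $\beta\in(0,1]$ and an integer $L\ge1$, with $L=1$ if $R<R_c(\beta)$. Let $j=\lfloor\beta k\rfloor$. There is a law $Q$ of $(S_0,\dots,S_L,A,\mathbf Y)$, exchangeable in the $S_i$, with the following properties.*

1. *$S_i=C\cup T_i$, where $C,T_0,\dots,T_L$ are disjoint and $|T_i|=j$.*
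2. *Any estimator with $\liminf Q\{d(\hat s,S_0)>\alpha\}>0$ has exponent at most $G(\beta)$.*
3. *If $R<R_c(\beta)$, then given $(S_0,S_1)$ the data have the density $q$ of this pair in (1).*

*Proof:* Let $\rho$ be optimal for $\beta$. Replacing $\beta$ by $j/k$ in the other quantities changes the exponents below by $o(1)$.

Choose $C$ and $L+1$ pools of size $\lfloor(n-k)/(L+1)\rfloor$, all disjoint, uniformly at random. Choose $T_i$ uniformly from pool $i$. Put $\Lambda_t=\ell_t^\theta/g$, let $\varphi$ be the standard Gaussian density, and give $(A,\mathbf Y')$ the density
$$\varphi(A)\,e^{mE_0}g^{1+\rho}\prod_{i=0}^L\Lambda_{T_i}.$$
Exchangeability and property 1 are clear, and property 3 follows from $\rho=1$.

The true density given $S=S_0$ is $\varphi(A)(g\Lambda_{T_0})^{1+\rho}$. Given $C$ and the pools, the likelihood ratio of $(T_0,A,\mathbf Y)$ under $Q$ to its true law is therefore
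$$Z=e^{mE_0}\Lambda_{T_0}^{-\rho}\prod_{i=1}^LX_i,$$
where $X_i$ is the average of $\Lambda_t$ over the $j$-subsets $t$ of pool $i$.

For $w\subset T_i$ with $|w|=\tau j$, let $\Lambda_w$ be the $Q$-density of $A_w$ given $\mathbf Y'$, relative to the standard Gaussian law. Only the normalized row sums of $A_w$ are tilted. In a row with observation $y'$, this sum is Gaussian with mean $\theta\sqrt{\tau\beta P}\,y'/(1+u)$ and variance $v=1-\tau u/(1+u)$. Hence
$$\frac1m\mathbb E_Q\log\Lambda_w=\frac{\tau\theta u}{2(1+u)}+\frac{v-1-\log v}2\le\tau I,$$
because the middle expression is convex in $\tau$ and equals $0$ and $I$ at the endpoints.

Fix $\epsilon>0$. By concentration, with $Q$-probability tending to one, $\Lambda_{T_0}\ge e^{m(I-\epsilon)}$ and $\Lambda_w\le e^{m(\tau I+\epsilon)}$ for all such $w$.

For $t$ in pool $i$ we have $\mathbb E_Q[\Lambda_t\mid T_i,A_{T_i},\mathbf Y']=\Lambda_{t\cap T_i}$. The fraction of sets $t$ containing a given $w$ is at most $e^{-m\tau\beta R+o(m)}$. Summing over the $2^j$ sets $w$ and applying Markov's inequality gives $X_i\le e^{m[(I-\beta R)^++2\epsilon]}$ with probability tending to one. On these events,
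$$\tfrac1m\log Z\le E_0-\rho I+L(I-\beta R)^++(2L+1)\epsilon=G(\beta)+(2L+1)\epsilon.$$
Property 2 follows by a change of measure. ■

Every support meets some $S_i$ in at most $k-j+j/(L+1)$ elements. So if $\beta L/(L+1)>\alpha$, exchangeability gives $Q\{d(\hat s,S_0)>\alpha\}\ge1/(L+1)$ for large $k$. Taking $L=1$ or $L$ large, we obtain
$$E_{\rm OPT}(\alpha)\le G(\beta)\quad\text{if }\beta>2\alpha,\ \text{ or if }\beta>\alpha\text{ and }R\ge R_c(\beta).\tag{3}$$

This proves the last claim of Theorem 1. Indeed, if $R\ge R_c(\alpha)$, then (3) applies to all $\beta\in(\alpha,1]$. Otherwise the failure of (i) gives $F(\alpha)=G(1)$, and the failure of (ii), with $\alpha\ne1/2$, allows $\beta=1$ in (3).

The remaining claims rest on the fact that, below the critical rate, a planted pair has no serious competitors nearby. For $\eta>0$ define
$$\mathcal N(s_1,s_2)=\{s:\ \eta\le\min_id(s,s_i)\le d(s_1,s_2)\}.$$

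**Lemma 4.** *Let $\eta>0$, and let $B\subset(0,1]$ be a compact set on which $R<R_c$. There is $\nu>0$ such that, for large $k$ and every pair with $d(s_1,s_2)\in B$,*
$$\sum_{s\in\mathcal N(s_1,s_2)}p_s\le e^{-\nu m}\min(p_{s_1},p_{s_2})\tag{4}$$
*with probability at least $1-e^{-\nu m}$ under the density $q$ of the pair.*

*Proof:* Let $\beta=d(s_1,s_2)$ and $u=\beta P/2$. Split $\mathcal N(s_1,s_2)$ into at most $4^k$ groups according to $t=s\cap(s_1\cup s_2)$.

Suppose that $t$ contains fractions $f_1$ and $f_2$ of $s_1\setminus s_2$ and $s_2\setminus s_1$, and omits $\gamma\beta k$ elements of $s_1\cap s_2$. Then $d(s,s_i)=\beta(1+\gamma-f_i)$ and $|s\setminus t|=\tau\beta k$, where $\tau=1+\gamma-f_1-f_2\in[0,1]$. Under $q$, the entries of $\mathbf Y-A\mathbf x_t$ have variance
$$v_t=1+u+2u\gamma-\frac{u^2(f_1-f_2)^2}{1+u}.$$
For $t=s_1$ or $s_2$ this equals $v=(1+2u)/(1+u)$. In general,
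$$v_t=v+\frac{u^2\tau(2-\tau)}{1+u}+\zeta,\qquad \zeta=2u\gamma+\frac{u^2[(1-\tau)^2-(f_1-f_2)^2]}{1+u}.$$
Since $|f_1-f_2|\le\min(1,1-\tau+\gamma)$, the square bracket is at least $-2\gamma$. Thus $\zeta\ge2u\gamma/(1+u)$. When $\gamma=0$, we have $\zeta=4u^2f_1f_2/(1+u)$.

Given $\mathbf Y$ and the columns in $s_1\cup s_2$, the expected sum of $e^{-\|\mathbf Y-A\mathbf x_s\|^2/4}$ over the group is at most
$$\exp\Big\{m\tau\beta R-\frac m2\log(1+u\tau)-\frac{\|\mathbf Y-A\mathbf x_t\|^2}{4(1+u\tau)}+o(m)\Big\}.$$
If the squared norm is replaced by its mean $mv_t$, this becomes $e^{-m(v/4+\Gamma)+o(m)}$, where
$$\begin{aligned}\Gamma&=\frac12\log(1+u\tau)-\frac{\tau u}{4(1+u)}-\tau\beta R+\frac\zeta{4(1+u\tau)}\\&\ge\tau\beta\,(R_c(\beta)-R)+\frac\zeta{4(1+u\tau)}.\end{aligned}$$
The last expression vanishes only if $\tau=\gamma=f_1f_2=0$. This would mean $\min_id(s,s_i)=0$, which is excluded. By compactness, $\Gamma$ is bounded below by a positive constant.

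Concentration and Markov's inequality now show that, except with exponentially small probability, $\sum_{\mathcal N}\sqrt{p_s}$ is exponentially smaller than both $\sqrt{p_{s_1}}$ and $\sqrt{p_{s_2}}$. Squaring gives (4). ■

*The ML exponent.* It suffices to show that $E_{\rm ML}(\alpha)\le G(\beta)$ for each $\beta\in(\alpha,1]$. By (3) we may assume $R<R_c(\beta)$. Use Lemma 3 with $L=1$, and Lemma 4 with $\eta=(\beta-\alpha)/2$ and $B$ a small neighborhood of $\beta$.

On the event (4), the ML estimate is not in $\mathcal N(S_0,S_1)$. If it were within $\alpha$ of both $S_0$ and $S_1$, it would thus be within $\eta$ of one of them. This would give $j/k<\alpha+\eta$, which is false for large $k$. By exchangeability, its $Q$-probability of error is at least $1/2-o(1)$, and Lemma 3 gives the bound.

*Strict improvement.* Assume (i) or (ii). By Lemma 1 and the monotonicity of $R_c$, every minimizer $\beta$ of $G$ on $[\alpha,1]$ satisfies $\beta<2\alpha$ and $R<R_c(\beta)$. So for small $\eta$, every $\beta$ in
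$$B=\{\beta\in[\alpha,1]:G(\beta)\le F(\alpha)+\eta\}$$
satisfies $\beta/2+2\eta\le\alpha$ and $R<R_c(\beta)$. Call a pair *isolated* if its distance lies in $B$ and (4) holds. Discard a support $s$ if either

1. some $s'$ has $d(s,s')>\alpha$ and $p_{s'}\ge p_s$, and $(s,s')$ is not isolated; or
2. $s\in\mathcal N(s_1,s_2)$ for some isolated pair $(s_1,s_2)$.

Since $\rho=1$ on $B$, (1) and counting give, for each $s$,
$$\sum_{s':\,d(s,s')\in B}\int\sqrt{p_sp_{s'}}\le e^{-mF(\alpha)+o(m)}.\tag{5}$$
We now bound the probability that $S$ is discarded. In rule 1, distances outside $B$ contribute at most $e^{-m(F(\alpha)+\eta)+o(m)}$, by Lemma 2. For distances in $B$ we use $p_s\le\sqrt{p_sp_{s'}}$, Lemma 4 and (5), which give $e^{-m(F(\alpha)+\nu)+o(m)}$. By (4) and (5), rule 2 contributes at most
$$\binom nk^{-1}\sum_{s_1,s_2:\,d(s_1,s_2)\in B}e^{-\nu m}\int\sqrt{p_{s_1}p_{s_2}}\le e^{-m(F(\alpha)+\nu)+o(m)}.$$

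If the surviving supports have diameter at most $\alpha$, output any one of them. Otherwise take a farthest surviving pair, at distance $\beta>\alpha$, and output a support halfway between its members. This pair is isolated, since rule 1 did not discard its less likely member. By rule 2, every survivor is within $\eta$ of one of the two. So the output is within $\beta/2+\eta+1/k\le\alpha$ of every survivor, and
$$E_{\rm OPT}(\alpha)\ge F(\alpha)+\min(\eta,\nu).\qquad■$$

### B. Proof of Theorem 2

The bound $E_{\rm OPT}(\alpha)\le F(2\alpha)$ follows from (3). For achievability we score the evidence against each support. For fixed $N$, let $J_N(s)\ge0$ be the largest of the following numbers:

- $\frac1m\log(q/p_s)-R\,(|s_1\cup\dots\cup s_N|/k-1)$, for each $N$-tuple containing $s$, with $q$ as in (1);
- $G(d(s,s'))$, for each $s'$ with $p_{s'}\ge p_s$.

**Lemma 5.** *Uniformly in $z$, $\Pr\{J_N(S)\ge z\}\le e^{-mz+o(m)}$. For all data and all supports,*
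$$\frac1N\sum_jJ_N(s_j)\ge\Phi-R\Big(\frac{|s_1\cup\dots\cup s_N|}k-1\Big),\tag{6}$$
$$\max\{J_N(s),J_N(s')\}\ge G(d(s,s')).\tag{7}$$

*Proof:* At most $e^{m(l/k)R+o(m)}$ tuples contain $s$ and use exactly $l$ elements outside $s$. Under $p_s$, each has $q/p_s\ge e^{m(z+Rl/k)}$ with probability at most $e^{-m(z+Rl/k)}$. A union bound and Lemma 2 give the first claim. Inequality (6) follows from (1). Inequality (7) follows by considering the less likely of $s$ and $s'$. ■

From now on write $D=Pd$ and $\lambda=R/P$. We may assume $G(1)>0$. Let $\beta^*$ be the smallest solution of $G(\beta)=G(1)$. By Lemma 1, $F(\beta)=G(\min(\beta,\beta^*))$.

If $\beta^*P\le18$, then $F(\alpha)=F(2\alpha)$ for all $\alpha$ under consideration, and ML suffices. Otherwise (2) and $G'(\beta^*)\ge0$ give
$$\beta^*R<\tfrac12<\tfrac12\log10-\tfrac14<\beta^*R_c(\beta^*).$$
So $\rho=1$ on $(0,\beta^*]$, and
$$h(r):=G(2r/P)=\tfrac12\log(1+r)-2\lambda r,\qquad 0\le r\le\beta^*P/2.$$
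This function is concave and strictly increasing. In particular, $4\lambda(1+r)\le1$ on its domain.

Let $\mathcal L=\{s:J_4(s)<G(1)\}$, and put $r_0(s)=h^{-1}(J_4(s))$ for $s\in\mathcal L$. By (7), $d(s,s')<\beta^*$ on $\mathcal L$. Applying (6) to $(s,s,s',s')$ and using concavity gives $h(D(s,s')/2)\le h((r_0(s)+r_0(s'))/2)$. Hence
$$D(s,s')\le r_0(s)+r_0(s').\tag{8}$$
So the balls of radii $r_0$ meet pairwise, up to rounding. The next lemma shows that they have a common point when the radii are large enough.

**Lemma 6.** *Let $\mathcal L'\subset\mathcal L$ be nonempty, and let $r\ge r_0$ be a function on $\mathcal L'$. Suppose that $r\ge30$, or that $r$ is constant and $r\ge18$. Then some support $\hat s$ satisfies $D(\hat s,s)\le r(s)+P/k$ for all $s\in\mathcal L'$.*

*Proof:* Write $r_i=r(s_i)$ and $D_{ij}=D(s_i,s_j)$. Choose $s_1,s_2\in\mathcal L'$, possibly equal, to minimize
$$2\sigma=r_1+r_2-D_{12}.$$
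By (8), $\sigma\ge0$. Comparison with the pair $(s_i,s_i)$ shows that $t_i=r_i-\sigma\ge0$. Since $t_1+t_2=D_{12}$, there is a support $\hat s$ with $D(\hat s,s_i)\le t_i+P/k$ for $i=1,2$.

Suppose that $s_3\in\mathcal L'$ violates the conclusion. Then
$$r_3<D_{i3}+t_i,\qquad i=1,2.\tag{9}$$
Let $a\le b\le c$ be the three distances $D_{ij}$. Adding the two inequalities in (9) gives
$$a+b+c>2r_3.\tag{10}$$
Minimality of $\sigma$ and (9) give
$$0\le\sigma\le r_3+t_2-D_{23}<D_{13}+D_{12}-D_{23},\tag{11}$$
and the same holds with $1$ and $2$ exchanged. In particular, $a>0$ and $\sigma<D_{12}$.

Give weight $1/4$ to each end of the shortest side and weight $1/2$ to the opposite vertex. Let $\bar r$ and $\bar r_0$ be the weighted means of $r$ and $r_0$. We claim that
$$\bar r<\frac{b+c}4+\kappa a,\tag{12}$$
with $\kappa=2$ in general and $\kappa=5/4$ for constant $r$.

- If the shortest side is $D_{13}$, then (9) gives $\bar r<D_{12}/2+D_{13}/4+3\sigma/4$. By (11), $\bar r-(b+c)/4<D_{13}+D_{12}-D_{23}\le2a$. The case of $D_{23}$ is symmetric.
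- If the shortest side is $D_{12}$, then $\bar r=(a+2\sigma)/4+r_3/2<a+(b+c)/4$, by (10).
- If $r$ is constant, then $D_{12}=c$ and $t_i=c/2$. So $\bar r<a+c/2\le(b+c)/4+5a/4$.

This proves (12). Now consider the 4-tuple with these weights. Its covariance $\Sigma$ has rank at most two and trace $a/8+(b+c)/4$. The product of its two leading eigenvalues is the product of the three weights times the Gram determinant of two edges, namely $[4ab-(a+b-c)^2]/32$. Since $0\le a+b-c\le a\le b$, the square bracket is at least $a(3b+c-a)\ge a(a+b+c)$. Hence
$$\det(\mathrm{Id}+\Sigma)\ge1+\frac{b+c}4+\frac a8+\frac{a(a+b+c)}{32}.\tag{13}$$

The union of the three supports has at most $k(1+(a+b)/P)$ elements. So (6) and the concavity of $h$ give
$$\det(\mathrm{Id}+\Sigma)\le(1+\bar r_0)e^{2\lambda w},\qquad w=(a+b-2\bar r_0)^+.$$
By (8), $a+b\le b+c\le4\bar r_0$. Thus $2\lambda w\le w/(2+2\bar r_0)\le1$. Using $e^z\le1+2z$ on $[0,1]$, we get
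$$\det(\mathrm{Id}+\Sigma)\le1+\max\{\bar r_0,\ a+b-\bar r_0\}\le1+\max\Big\{\bar r,\ a+\frac{b+c}4\Big\}.$$
Together with (12) and (13), this gives $a+b+c<32\kappa-4$. The right side is $60$ in general and $36$ for constant $r$. Both cases contradict (10). ■

For a given $\alpha>18/P$, apply Lemma 6 with $r=\alpha P-P/k$ and $\mathcal L'=\{s\in\mathcal L:r_0(s)\le r\}$. For the estimator that does not depend on $\alpha$, apply it with $\mathcal L'=\mathcal L$ and $r=\max(r_0,30)$, and consider any $\alpha>30/P$. If $\mathcal L'$ is empty, output any support.

In both cases, for large $k$, an error implies that $S\notin\mathcal L$ or $r_0(S)>\alpha P-P/k$. Either event gives $J_4(S)\ge F(2\alpha-2/k)$. Lemma 5 completes the proof. ■

### C. Proof of Theorem 3

We first show that $E_{\rm OPT}(\alpha)\le\alpha P/4$. With (3), this gives $E_{\rm OPT}\le U$.

Let $j=\lfloor\alpha k\rfloor+1$. Take disjoint sets $C$ and $T$ of sizes $k-j$ and $2j$, and consider the at most $4^k$ supports $s$ with $C\subset s\subset C\cup T$. If an estimate has $l$ elements in $T$, then it meets one of these supports in at most $\min(k-j,k-l)+(l-j)^+=k-j$ elements. So every estimate is in error for at least one of them.

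Let $q_0$ be the density under which $A$ is standard Gaussian and $\mathbf Y=A(\mathbf x_C+\mathbf x_T/2)+\mathbf W$. For each such $s$, the $q_0$-mean of $\frac1m\log(q_0/p_s)$ is $jP/(4k)$. By concentration, with $q_0$-probability tending to one, $p_s\ge e^{-m(\alpha P/4+\epsilon)}q_0$ for all of them. Their average error probability is therefore at least $4^{-k}e^{-m(\alpha P/4+\epsilon)}(1-o(1))$. Averaging over $(C,T)$ proves the bound.

For achievability, define
$$\psi(r)=\min\{r/4,\ \tfrac12\log(1+r)\}.$$
This function is increasing, concave, subadditive and Lipschitz.

**Lemma 7.** *For all $\Delta,\eta>0$ there is $N=N(\Delta,\eta)$ such that the following holds for large $k$ and all data. If a family $\mathcal L$ of supports has $D$-diameter at most $\Delta$, then some support $\hat s$ satisfies*
$$\psi(D(\hat s,s))\le J_N(s)+\eta+N\Delta\lambda\qquad\text{for all }s\in\mathcal L.\tag{14}$$

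*Proof:* Suppose that every candidate $\hat s$ violates (14) for some $s\in\mathcal L$. We construct $N$ candidates whose violators together contradict (6).

Let $\mathcal K$ be the convex hull of the vectors $\mathbf x_s$ over all supports. Fix $s_0\in\mathcal L$, write $\mathbf x_j=\mathbf x_{s_j}$, and set $\mathbf z_1=\mathbf x_0$. At step $j=1,\dots,N$, the Venn diagram of $s_0,\dots,s_{j-1}$ divides $\{1,\dots,n\}$ into at most $2^N$ cells, and $\mathbf z_j\in\mathcal K$ is constant on each cell.

Choose a support $\hat s_j$ as follows. From each cell $V$ on which $\mathbf z_j=\gamma\sqrt{P/k}$, take $\gamma|V|$ elements, rounded up or down so that the total is $k$. Let $s_j\in\mathcal L$ violate (14) for $\hat s_j$. Let $\mathbf z_{j+1}$ be the Euclidean projection of $\mathbf z_j+\mathbf x_j/\sqrt N$ onto $\mathcal K$. This projection commutes with coordinate permutations, so $\mathbf z_{j+1}$ is constant on the refined cells.

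Let $\mathbf u_j$ be $\mathbf x_j$ minus its cellwise average at step $j$. If $s_j$ occupies a fraction $\xi$ of $V$, then
$$|(s_j\setminus\hat s_j)\cap V|\le|V|\min(\xi,1-\gamma)+1\le|V|\,[\xi(1-\gamma)+\xi(1-\xi)]+1.$$
Summing over the cells gives
$$D(\hat s_j,s_j)\le P-\langle\mathbf x_j,\mathbf z_j\rangle+\|\mathbf u_j\|^2+2^NP/k.\tag{15}$$

Let $\bar{\mathbf x}$, $\Sigma$ and $\Phi$ refer to $(s_1,\dots,s_N)$, and put $\mathbf d_j=\mathbf z_{j+1}-\mathbf z_j$. The projection inequality and the bound $\|\mathbf x_j-\mathbf x_0\|^2\le2\Delta$ give, respectively,
$$\langle\mathbf x_j,\bar{\mathbf x}-\mathbf z_{j+1}\rangle\le\tfrac{\sqrt N}2\big(\|\bar{\mathbf x}-\mathbf z_j\|^2-\|\bar{\mathbf x}-\mathbf z_{j+1}\|^2-\|\mathbf d_j\|^2\big),$$
$$\langle\mathbf x_j,\mathbf d_j\rangle\le\langle\mathbf x_0,\mathbf d_j\rangle+\tfrac\Delta{\sqrt N}+\tfrac{\sqrt N}2\|\mathbf d_j\|^2.$$
Add these and sum over $j$. Since $\langle\mathbf x_0,\mathbf z_{N+1}-\mathbf x_0\rangle\le0$, we obtain $\sum_j\langle\mathbf x_j,\bar{\mathbf x}-\mathbf z_j\rangle\le2\Delta\sqrt N$.

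Let $\bar D$ and $H$ be the averages of $D(\hat s_j,s_j)$ and $\|\mathbf u_j\|^2$. Since $\operatorname{tr}\Sigma=P-\|\bar{\mathbf x}\|^2$, averaging (15) gives
$$\bar D\le\operatorname{tr}\Sigma+H+2\Delta/\sqrt N+2^NP/k.\tag{16}$$

We next bound $H$ by the small eigenvalues of $\Sigma$. Let $\Pi$ project onto the $M=\lfloor\sqrt N\rfloor$ leading eigenvectors. Let $\tau_1$ be the sum of their eigenvalues and $\tau_2$ the sum of the rest, so that $\tau_1+\tau_2=\operatorname{tr}\Sigma\le\Delta$.

The vectors $\mathbf u_j$ are orthogonal to each other and to $\mathbf x_0$, and $\|\mathbf u_j\|^2\le2\Delta$. Hence $\sum_j\|\Pi\mathbf u_j\|^2\le2\Delta M$, and their mean $\bar{\mathbf u}$ satisfies $\|\bar{\mathbf u}\|^2\le2\Delta/N$. Splitting along $\Pi$ and using the Cauchy–Schwarz inequality,
$$H=\frac1N\sum_j\langle\mathbf x_j-\bar{\mathbf x},\mathbf u_j\rangle+\langle\bar{\mathbf x}-\mathbf x_0,\bar{\mathbf u}\rangle\le\sqrt{\tau_2H}+\Delta\sqrt{\frac{2M}N}+\frac{2\Delta}{\sqrt N}.$$
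Since $\sqrt{\tau_2H}\le(\tau_2+H)/2$, we get $H\le\tau_2+O(\Delta N^{-1/4})$. So (16) becomes
$$\bar D\le\tau_1+2\tau_2+O(\Delta N^{-1/4})+2^NP/k.$$

Each eigenvalue counted in $\tau_2$ is at most $\Delta/M$. Therefore
$$\Phi\ge\tfrac12\log(1+\tau_1)+\frac{\tau_2}2-\frac{\Delta^2}{4M}\ge\psi(\tau_1+2\tau_2)-\frac{\Delta^2}{4M}\ge\psi(\bar D)-\eta,$$
provided that first $N$ and then $k$ are large. By (6) and concavity,
$$\frac1N\sum_jJ_N(s_j)\ge\frac1N\sum_j\psi(D(\hat s_j,s_j))-\eta-N\Delta\lambda.$$
This contradicts the choice of the $s_j$. ■

For part (a), apply Lemma 7 to the family of all supports, with $\Delta=P$ and $\lambda=0$. The resulting estimate does not depend on $\alpha$, and $d(\hat s,S)>\alpha$ implies $J_N(S)\ge\psi(\alpha P)-\eta$. By Lemma 5, its exponent is at least $\psi(\alpha P)-\eta$, uniformly in $\alpha$. Letting $\eta\to0$ sufficiently slowly with $k$ gives one estimator with exponent $\psi(\alpha P)=U(\alpha)$.

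For part (b), there are three ranges of $\alpha P$.

- If $\alpha P>18$, Theorem 2 applies.
- If $\alpha P\le2\delta$ and $\lambda\le\delta/8$, then taking $\rho=1$ gives $G(\alpha)\ge\alpha P/4-(\alpha P)^2/16-\lambda\alpha P\ge(1-\delta)\alpha P/4$. Also $G(1)\ge F(2\alpha)$, so ML has exponent at least $(1-\delta)U(\alpha)$.
- If $2\delta<\alpha P\le18$, apply Lemma 7 with $\Delta=36$ and $\eta=\delta\psi(2\delta)/2$ to the family $\{s:J_N(s)<F(2\alpha)\}$. By (7), its $D$-diameter is at most $2\alpha P\le36$. If $36N\lambda\le\eta$, an error implies $J_N(S)\ge\min\{F(2\alpha),(1-\delta)\psi(\alpha P)\}$. This is at least $(1-\delta)U(\alpha)$, because $F(2\alpha)\le\frac12\log(1+\alpha P)$. Lemma 5 gives the required exponent.

Since $N$ and $\eta$ depend only on $\delta$, we may take $\lambda_0=\min\{\delta/8,\ \eta/(36N)\}$. ■
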